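# The Worst-Case Sampling Cost with Imperfect Conditional Expectations in Denoising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion probabilistic models (DPMs) are trained by least squares, and their samplers are often accelerated by learning further conditional expectations, such as covariances. We determine how far this approach can go in the worst case, when the network is imperfect and is used as a black box. Let the data consist of $d$ bits, and let each of a fixed number of heads have a loss within a factor $1+\rho$ of its minimum. For every forward process and every choice of regression targets, sampling to a small constant total variation error takes $\Omega(\rho d^2)$ network calls. Targets may have any dimension and may depend on earlier heads at the same input, as the covariance corrected for an imperfect mean does. Conversely, for $\rho\le c/d$ we construct a non-Gaussian forward process for which $O(1+\rho d^2)$ parallel calls suffice. The optimal cost in this range is therefore $\Theta(1+\rho d^2)$, and one call is enough when $\rho\le c/d^2$. We also show that one call is enough at accuracy $c/d$ if a second training stage uses the first network to set the forward noise of each example. We do not claim that the regression problems in our constructions can be solved efficiently.

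## 1 Introduction

Diffusion probabilistic models (DPMs) (Sohl-Dickstein et al., 2015; Ho et al., 2020) reduce generative modeling to regression, at the price of many network calls per sample. One way to lower this price is to regress on more targets. Bao et al. (2022) express the optimal reverse covariance through conditional expectations of functions of the noise, and correct it for an imperfect mean. Later works use third moments (Guo et al., 2023) and full covariances (Akhtar et al., 2026). The forward process can be redesigned as well. How many calls can all such choices save?

The worst case is understood for Gaussian noise and the mean alone. Xun & Price (2026) prove a lower bound of order $\sqrt d$, up to logarithms. Wang & Zhang (2026) and the preprint arXiv:2612.31494 determine the trade-off with the score error $E$, which is of order $\sqrt d+dE^2$ at constant sampling error, again up to logarithms. These rates concern score queries, which return $d$ numbers. A covariance head returns $d^2$ numbers, and a general head arbitrarily many.

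We optimize over both the forward process and the targets. To compare different targets, we call a network $\rho$-accurate if each of its heads has a loss within a factor $1+\rho$ of the minimum. In a DPM, $E^2$ corresponds to $\rho d$. For data of $d$ bits, a fixed number of heads and a small constant sampling error, we prove the following.

- **The term $\rho d^2$ cannot be removed.** It is a lower bound for every forward process and all targets, including targets that use earlier heads at the same input. It remains so if the design is learned from exponentially many samples.
- **The term $\sqrt d$ can be removed, but not by adding heads.** It persists, up to a factor $\sqrt{\log(d/\rho)}$, whenever the noise acts coordinatewise and the network is given the timestep. A different forward process attains $O(1+\rho d^2)$ calls for $\rho\le c/d$, matching the first bound up to constants.
- **A second stage can reduce the cost from order $d$ to one.** At $\rho=c/d$, learning the reverse covariance leaves a cost of $\Omega(d)$. If the second stage instead chooses the forward noise, using $O(\log d)$ calls to the first network per training example, one call suffices.

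All results are worst-case statements that count black-box calls. The constructions show what least-squares accuracy implies and are not proposed as practical models.

| Notation | Meaning |
|---|---|
| $x,\ q$ | a data point in $\{0,1\}^d$ and its distribution |
| $y,\ f(y\mid x)$ | the network input and its density given $x$ |
| $T_k,\ F_k,\ F_k^*$ | the $k$-th target, its head and the optimal head |
| $r,\ \rho,\ N$ | the number of heads, the relative excess loss and the number of calls |

*Table 1. Notation.*

## 2 Background

A DPM draws a timestep $n$ and a standard Gaussian noise $\xi$, and forms $x_n=\sqrt{\bar\alpha_n}\,x+\sqrt{1-\bar\alpha_n}\,\xi$. The network receives $y=(n,x_n)$, and its first head $F_1$ is regressed on $\xi$. Bao et al. (2022) then freeze $F_1$ and train a second head. Its target is either the squared noise (SN) $\xi^2$ or the noise prediction residual (NPR) $(\xi-F_1(y))^2$. For full covariances, the elementwise squares become outer products.

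We keep only the regression structure. A *design* assigns to each $x\in\{0,1\}^d$ a joint law of an input $y$ and a hidden noise $\omega$, on standard Borel spaces. It also specifies $r$ targets
$$T_k=T_k\big(x,\omega,y,F_1(y),\dots,F_{k-1}(y)\big),\qquad 1\le k\le r,$$
in Euclidean spaces of arbitrary dimension. A timestep, if given to the network, is part of $y$. Loss weights that depend on $y$ can be absorbed into the targets. We fix densities $f(y\mid x)$ with respect to a common measure, and versions of the conditional laws of $\omega$.

Given $q$ and the earlier heads, the loss $L_k=\mathbb E\|T_k-F_k(y)\|^2$ has minimum $L_k^*$, attained by $F_k^*(y)=\mathbb E[T_k\mid y]$. A network $F=(F_1,\dots,F_r)$ is **$\rho$-accurate** if
$$L_k\le(1+\rho)L_k^*\quad\text{for all }k.$$
It is **uniformly $\rho$-accurate** if, for all $k$ and every input of positive density,
$$\|F_k(y)-F_k^*(y)\|^2\le\rho\operatorname{Var}(T_k\mid y),$$
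where $\operatorname{Var}$ is the trace of the covariance. The second condition implies the first.

We assume that the targets have finite second moments, also given $(x,y)$, whenever each earlier head is, at every input, a convex combination of the vectors $\mathbb E[T_k\mid x,y]$. This holds for polynomial targets in a DPM with finitely many timesteps.

A *sampler* is a randomized algorithm with unlimited computation. In one *call* it chooses an input adaptively and receives all heads at that input. Every call is counted, including any used to tune the sampler. Its *error* is the total variation (TV) distance between its output law and $q$.

## 3 Method

Section 3.1 bounds the cost of every design from below, and Section 3.2 shows that the bound is attained. All proofs are in Appendix A. Constants $c,C>0$ may depend on $r$, and constants $c_\varepsilon>0$ depend only on $\varepsilon$.

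### 3.1 The Sampling Cost for Targets beyond the Mean

The hard data can be built around any distribution of high min-entropy.

**Theorem 3.1.** *(Lower bound for arbitrary designs) Fix $r$. Let $\mu$ be a distribution on $\{0,1\}^d$ with $\max_x\mu(x)\le2^{-h}$, where $h\ge C$. Let a design with $r$ heads and a sampler with at most $N$ calls be chosen, by any measurable rule, from at most $2^{h/8}$ independent data samples. Suppose that*
$$1\le N\le c\rho h^2 .$$
*Then there is a data distribution $q\ge\mu/2$ such that, with probability at least $0.9$ over the samples, some $\rho$-accurate network makes the error at least $0.4$. If instead $1\le N\le c\sqrt\rho\,h$, the same holds with a uniformly $\rho$-accurate network.*

The uniform distribution gives $h=d$. The dependence on samples allows encoders and noise schedules that are learned from the data.

In the proof, half of the mass of $q$ sits on random atoms, whose weights are spread evenly over $\Theta(h)$ powers of two. At any input, the atoms of posterior weight below $u$ average out. Replacing them by their expectation costs a relative excess loss of $O(u/h)$, whatever the target. An atom of larger weight appears with probability $O(1/(uh))$. Taking $u\asymp\rho h$ leaves a chance of $O(1/(\rho h^2))$ that a call reveals anything.

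We call a design *coordinatewise* if, for each $y$, the function $x\mapsto f(y\mid x)$ is a product of functions of single coordinates. Gaussian DPMs and masked diffusions that receive their timestep are of this kind.

**Theorem 3.2.** *(Lower bound for coordinatewise noise) Fix $r$, and let $d\ge C$ and $0<\rho\le1$. Fix a coordinatewise design with $r$ heads and a sampler, both independently of the data. If the sampler makes at most $N$ calls, where*
$$1\le N\le c\sqrt{d/\log(d/\rho)},$$
*then some $q$ and some uniformly $\rho$-accurate network make the error at least $0.4$.*

A $\rho$-accurate DPM with SN, NPR, full covariance or higher-moment heads therefore needs
$$\Omega\Big(\sqrt{d/\log(d/\rho)}+\rho d^2\Big)$$
calls in the worst case. Up to logarithms, this is the order that Wang & Zhang (2026) attain with the mean alone for smoothed data. Our bounds also hold for smoothed data (Appendix A.4).

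Beyond $\rho\asymp1/d$, additional calls do not help either.

**Proposition 3.3.** *Let $d\ge C$ and $\rho\ge C/d$. Fix, independently of the data, a sampler and a design with $r$ heads whose targets do not use earlier heads. However many calls the sampler makes, some $q$ and some $\rho$-accurate network make the error at least $0.2$.*

### 3.2 The Optimal Cost with an Imperfect Network

**Theorem 3.4.** *(Matching upper bound) For every $\varepsilon\in(0,1)$ and $1\le N\le d$, there are a design with one head and a sampler with $N$ nonadaptive calls that have the following property. For every $q$ on $\{0,1\}^d$, the error is at most $\varepsilon$ if the network is either*

1. *$\rho$-accurate with $\rho\le c_\varepsilon N/d^2$, or*
2. *uniformly $\rho$-accurate with $\rho\le c_\varepsilon N^2/d^2$.*

*Generating a training pair and running the sampler take $\mathrm{poly}(d/\varepsilon)$ arithmetic operations, apart from the calls.*

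Let $N^*(d,\rho)$ be the least number of calls with which some design with $r$ heads and some sampler, both fixed in advance, reach error $0.1$ for every $q$ and every $\rho$-accurate network. Define $N^*_{\rm unif}$ in the same way for uniform accuracy. At least one call is always needed, so Theorems 3.1 and 3.4 give the following.

**Corollary 3.5.** *(Optimal cost) For fixed $r$ and $d\ge C$,*
$$N^*(d,\rho)=\Theta(1+\rho d^2)\quad(0<\rho\le c/d),\qquad N^*_{\rm unif}(d,\rho)=\Theta(1+\sqrt\rho\,d)\quad(0<\rho\le c).$$

Under either notion, a bounded number of calls is possible exactly when $\rho=O(d^{-2})$.

## 4 Implementation

We now give the construction for Theorem 3.4. Section 4.1 samples from $q$ given $O_\varepsilon(d)$ linear statistics of $q$, following known isolation and sketching methods (see Section 6). Section 4.2 obtains many of these statistics from a single conditional expectation.

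### 4.1 Probes and the Sampler

Fix a binary code with $d$ message bits and length $O(d)$ that corrects a constant fraction of errors in polynomial time (Justesen, 1972). Write the codeword of $x$ with entries $\pm1$, append equally many ones, and normalize to a unit vector $\Phi(x)$. There is an absolute $\gamma\in(0,1)$ such that $x$ can be decoded from any vector within distance $\gamma$ of $\pm\Phi(x)$. Indeed, the appended ones determine the sign, and rounding leaves a fraction $O(\gamma^2)$ of errors.

Let $\mathbb T=\mathbb R/\mathbb Z$. A *probe* is a pair $(a,b)\in\mathbb T^d\times\mathbb T$, and the *residual* of $x$ is $\xi_x=b-\langle a,x\rangle\in[-\frac12,\frac12)$. A probe of level $j\ge0$ *hits* $x$ if $|\xi_x|\le2^{-j-1}$. To *plant* $x$, draw $a$ uniformly and set $b=\langle a,x\rangle+\xi$, with $\xi$ uniform on $[-2^{-j-1},2^{-j-1}]$. The planted law has density $2^j\mathbf 1\{x\text{ is hit}\}$ with respect to the uniform law.

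Put $w_{j,x}=2^jq(x)$. To a probe of level $j$ we attach
$$S=\sum_{x\text{ hit}}w_{j,x},\qquad v=\sum_{x\text{ hit}}w_{j,x}\operatorname{sgn}(\xi_x)\,\Phi(x).\tag{1}$$
For a small $\delta=\delta(\varepsilon)$, set
$$A=\delta^{-7},\qquad m=d+\lceil\log_2(4A/\delta)\rceil,\qquad R=\lceil8A\log(1/\delta)\rceil,$$
$$\chi(w)=\frac w{4A}\Big(1-\Big|\log_2\frac w{2A}\Big|\Big)_+ .$$
The function $\chi$ takes values in $[0,1]$, vanishes outside $(A,4A)$ and is $(1/A)$-Lipschitz.

A *round* consists of independent uniform probes of levels $1,\dots,m$. The sampler draws $R$ independent rounds and obtains an estimate $\hat v$ of $v$ for each probe. It scans the probes round by round and accepts each with probability $\chi(\|\hat v\|)$. At the first acceptance it decodes $\hat v/\|\hat v\|$ and outputs the result. If nothing is accepted or decoding fails, it outputs a fixed point.

### 4.2 Sharing One Call among Many Probes

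Split the $Rm$ probe positions into $N$ nonempty groups, each of size at most $s=\lceil Rm/N\rceil$. The target has one scalar coordinate, indexed by $0$, and one vector block for each position in the group.

> **Algorithm 1.** A training pair for the data point $x$
> 1. Choose a group uniformly, and draw uniform probes for its positions.
> 2. With probability $1/2$, let $T$ be the unit vector of coordinate $0$.
> 3. Otherwise choose a position $I$ in the group uniformly, and replace its probe by one with $x$ planted. Let $T$ equal $\operatorname{sgn}(\xi)\Phi(x)$ in block $I$ and zero elsewhere.
> 4. Let $y$ consist of the group index and its probes.

The position $I$ plays the role of the timestep and is withheld from the network. For a group of size $s'$, let $\bar S$ be the average of $S$ over its probes. These probes have density $(1+\bar S)/2$ with respect to the uniform law, and Bayes' rule gives
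$$F_0^*=\frac1{1+\bar S},\qquad F_i^*=\frac{v_i}{s'(1+\bar S)}.\tag{2}$$
Here subscripts denote blocks of the single head. The sampler calls the network once per group and uses $\hat v_i=s'F_i/F_0$, or zero if $F_0\le0$.

## 5 Extension to Two-Stage Learning of the Forward Noise

The NPR target uses the first network only at the current input, so Theorem 3.1 applies to it. A second stage is much stronger if it can examine the training example with the first network and then decide how much noise to add.

**Theorem 5.1.** *(One call after two stages) For every $\varepsilon\in(0,1)$, there are a first design with a scalar head and a second regression problem with the following properties. The forward process of the second problem calls the first network $O_\varepsilon(\log(2d))$ times per training example. For every $q$ on $\{0,1\}^d$, if the first network is $(c_\varepsilon/d)$-accurate and the second is $c_\varepsilon$-accurate, then one call to the second network gives error at most $\varepsilon$.*

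The first network estimates $q(x)$ by bisection. The second stage plants $x$ with a noise width proportional to this estimate. This equalizes the posterior weights, whose spread caused the lower bound. For comparison, distilling from complete samples of a $(c_\varepsilon/d)$-accurate teacher takes $\Omega_\varepsilon(d)$ calls in the worst case to produce even one sample, by Theorem 3.1.

## 6 Related Work

**Covariance design in DPMs.** Bao et al. (2022) supply the starting point of our model: additional regression targets that may depend on an imperfect earlier head. Akhtar et al. (2026) show that exact full covariances improve the path KL divergence from $O(1/N)$ to $O(1/N^2)$ for bounded data, with constants depending on the radius. Such gains for particular samplers, and the gains observed on images, are compatible with our worst-case bounds.

**Query complexity.** Xun & Price (2026) prove the $\widetilde\Omega(\sqrt d)$ bound for score queries, which Theorem 3.2 extends to all heads and all coordinatewise noise. Wang & Zhang (2026) obtain $\widetilde\Theta(\sqrt d+d(E/\delta)^2)$ for Gaussian-smoothed distributions on a cube, with weighted $L^2$ score error $E$ and KL error $\delta^2$. The preprint arXiv:2612.31494 proves a trade-off of the same kind, and limits the score error that unlimited queries can tolerate. For Gaussian noise and the score alone, we claim no new rate. Hiding a random codebook behind a default answer follows Xun & Price and, before them, lower bounds for statistical queries (Kearns, 1998). Our contributions are the bound for arbitrary likelihoods and targets, and its sharpness.

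**Isolation and sketching.** Sampling through random hashing goes back to Valiant & Vazirani (1986) and Impagliazzo & Levin (1990). Section 4.1 is a variant of sampling from linear sketches (Monemizadeh & Woodruff, 2010; Andoni et al., 2011). Mixing in pure noise to expose a density ratio is the idea of noise-contrastive estimation (Gutmann & Hyvärinen, 2010). Section 4.2 combines these tools into one regression problem with the optimal error tolerance.

## 7 Conclusion

For $d$-bit data, a fixed number of heads and relative excess loss $\rho\le c/d$, the optimal worst-case sampling cost over all designs is $\Theta(1+\rho d^2)$ calls. Learned covariances are subject to this bound, and with Gaussian noise and a known timestep they are also subject to the $\sqrt d$ bound. Changing the forward process removes the latter, and choosing the forward noise in a second stage removes both. Our regression functions encode problems of subset-sum type. Whether similar savings are possible with efficiently learnable ones remains open.

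## A Proof

### A.1 Proof of Theorem 3.1

We use random data distributions of the form
$$q=q_0+\sum_i\pi_i\delta_{X_i},\qquad q_0\ge\mu/2,\qquad\sum_i\pi_i\le\tfrac12.$$
Here $q_0$ is a fixed measure, and the *hidden atoms* $X_i$ are independent with law $\mu$. The weights are *$\kappa$-spread* if each is a power of two and the atoms of any one weight have total mass at most $\kappa$.

Let $f_0(y)=\sum_xq_0(x)f(y\mid x)$. An input with $f_0(y)=0$ also has zero density under $q$, and we set all networks to zero there. For any other input, put
$$\ell(x)=\frac{f(y\mid x)}{f_0(y)},\qquad W_i=\pi_i\ell(X_i),\qquad Z=\sum_xq(x)\ell(x)=1+\sum_iW_i .$$
The input has density $Zf_0$ under $q$. For a target $T$, define
$$t(x)=\mathbb E[T\mid x,y],\qquad V=\min_e\sum_xq_0(x)\ell(x)\,\mathbb E[\|T-e\|^2\mid x,y].$$
Since $q\ge q_0$,
$$Z\operatorname{Var}(T\mid y)\ge V.\tag{3}$$
Given $u>0$, call $y$ *quiet* if $W_i\le u$ for all $i$.

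The *exact network* is obtained by making each head optimal in turn. In this subsection and the next, our networks agree at each input either with a default network in all heads, or with the exact network in all heads. Targets use earlier heads only at the same input, so inputs of the second kind contribute no excess loss.

**Lemma A.1.** *(Default network) Suppose the weights are $\kappa$-spread, and let $u>0$. There is a network $\tilde F$, independent of the hidden atoms, such that the following hold for every $y$.*

1. *$\Pr(y\text{ is not quiet})\le4\kappa/u$.*
2. *Fix a head, and evaluate its target at the default values of the earlier heads. There is a random vector $D$ with $\mathbb E\|D\|^2\le8\kappa uV$ such that $F^*(y)-\tilde F(y)=D/Z$ for this head whenever $y$ is quiet.*

*Proof.* There are at most $\kappa2^j$ atoms of weight $2^{-j}$. Summing geometric series gives, for every $x$,
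$$\#\{i:\pi_i\ell(x)>u\}\le\frac{2\kappa\ell(x)}u,\qquad\sum_i\pi_i^2\,\ell(x)\,\mathbf 1\{\pi_i\ell(x)\le u\}\le2\kappa u.\tag{4}$$
Since $\sum_x\mu(x)\ell(x)\le2$, the first inequality and a union bound prove part 1.

Define the deterministic measure
$$\tilde q(x)=q_0(x)+\mu(x)\sum_i\pi_i\mathbf 1\{\pi_i\ell(x)\le u\}.$$
It depends on $y$ and satisfies $q_0\le\tilde q\le2q_0$. Define the heads of $\tilde F(y)$ in order, each as the average of $t(x)$ with weights proportional to $\tilde q(x)\ell(x)$. For the head under consideration, put $g(x)=t(x)-\tilde F(y)$ and
$$D=\sum_xq_0(x)\ell(x)g(x)+\sum_iW_i\mathbf 1\{W_i\le u\}\,g(X_i).$$
If $y$ is quiet, then $D=\sum_xq\ell g=Z(F^*-\tilde F)$. Moreover, $\mathbb ED=\sum_x\tilde q\ell g=0$. By independence, (4) and $\mu\le2\tilde q$,
$$\mathbb E\|D\|^2\le\sum_i\mathbb E\big[W_i^2\mathbf 1\{W_i\le u\}\|g(X_i)\|^2\big]\le2\kappa u\sum_x\mu\ell\|g\|^2\le4\kappa u\sum_x\tilde q\ell\|g\|^2 .$$
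By Jensen's inequality and the definition of $\tilde F$, the last sum is at most
$$\min_e\sum_x\tilde q(x)\ell(x)\,\mathbb E[\|T-e\|^2\mid x,y].$$
This is at most $2V$, because $\tilde q\le2q_0$. ∎

**Lemma A.2.** *(Missing the hidden atoms) Suppose $\max_x\mu(x)\le2^{-h}$, and there are at most $2^{3h/4}$ hidden atoms, of total mass at least $0.49$. Let the sampler and $\tilde F$ be independent of the atoms and of their number. Suppose $\Pr(F(y)\ne\tilde F(y))\le p$ for every $y$. Then, with probability at least $1-25(Np+2^{-h/4})$, the sampler has error at least $0.4$ with $F$.*

*Proof.* Run the sampler with $F$ and with $\tilde F$, using the same randomness. The second run is independent of the atoms. It calls an input at which the networks differ with probability at most $Np$, and otherwise the two runs coincide. Its output lies in the set $U$ of hidden atoms with probability at most $2^{3h/4}2^{-h}$.

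Hence the output law $P_F$ satisfies $\mathbb EP_F(U)\le Np+2^{-h/4}$. By Markov's inequality, $P_F(U)\le0.04$ with the stated probability, whereas $q(U)\ge0.49$. ∎

*Proof of Theorem 3.1.* Choose a power of two $J\in(h/4,h/2]$, and put $\kappa=1/(2J)\le2/h$. For each $j=\lfloor h/4\rfloor+1,\dots,\lfloor h/4\rfloor+J$, draw $\kappa2^j$ independent atoms from $\mu$, each with weight $2^{-j}$. These counts are integers for large $h$, and their sum is at most $2^{3h/4}$. Let $q$ be $\mu/2$ plus these atoms.

Generate each training sample by first choosing the component $\mu/2$ or the index of an atom. Condition on these choices and on the samples, and move the chosen atoms into $q_0$. The design and the sampler are now fixed. The remaining atoms are independent with law $\mu$, are $\kappa$-spread, and have mass at least $\frac12-2^{h/8}2^{-h/4}\ge0.49$.

*Mean-square accuracy.* Take $u=\rho/(1600r\kappa)$. Let $F$ be the default network at quiet inputs and the exact network elsewhere. They differ at a given input with probability at most
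$$p=\frac{4\kappa}u\le\frac{25600\,r}{\rho h^2}.$$
For head $k$, put $B_k=\int V_kf_0$. Lemma A.1 and $Z\ge1$ give
$$L_k-L_k^*=\int_{\rm quiet}\frac{\|D_k\|^2}Z\,f_0,\qquad\mathbb E[L_k-L_k^*]\le8\kappa uB_k.$$
So $L_k-L_k^*\le\rho B_k/2$, except with probability $1/(100r)$.

By (3), $L_k^*\ge\int_{\rm quiet}V_kf_0$. The expected integral of $V_kf_0$ over the other inputs is at most $pB_k$. So $L_k^*\ge B_k/2$, except with probability $2p$.

Thus $F$ is $\rho$-accurate except with probability $0.01+2rp$. If $1\le N\le c\rho h^2$ with $c$ small, Lemma A.2 shows that accuracy and an error of at least $0.4$ hold together with probability at least $0.9$.

*Uniform accuracy.* Take $u=\sqrt\rho$. Use the default network when $y$ is quiet and $\|D_k\|^2\le\rho V_k$ for all $k$, and the exact network otherwise. In the first case, (3) gives
$$\|F_k-F_k^*\|^2\le\rho V_k/Z^2\le\rho\operatorname{Var}(T_k\mid y).$$
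So $F$ is always uniformly $\rho$-accurate. By Lemma A.1 and Markov's inequality, it differs from the default at a given input with probability at most $(4+8r)\kappa/\sqrt\rho$. Lemma A.2 applies when $N\le c\sqrt\rho\,h$.

In both cases the probability $0.9$ holds jointly over $q$ and the samples. It therefore holds over the samples for some fixed $q$. ∎

### A.2 Proof of Theorem 3.2

Let $\mu$ be uniform and $q_0=\mu/2$. Choose $j$ uniformly among the integers in $[d/4,3d/4]$, and draw $M=2^j$ hidden atoms, each of weight $1/(2M)$.

Fix $y$. The distribution $\nu=q_0\ell$ is a product measure. Define the default heads in order as averages under $\nu$. They depend on neither $j$ nor the atoms. For one head, put $g=t-\tilde F(y)$, so that $\sum\nu g=0$ and $\sum\nu\|g\|^2\le V$. With $W(x)=2^d\nu(x)/M$, we have
$$Z(F^*-\tilde F)=D:=\sum_iW(X_i)g(X_i),\qquad\mathbb E\sum_iW(X_i)\psi(X_i)=\sum_x\nu(x)\psi(x)$$
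for every function $\psi$.

Use the default network if $\|D\|^2\le\rho V$ for all heads, and the exact network otherwise. By (3), the result is uniformly $\rho$-accurate. It remains to bound the probability of the second case.

Put $\delta=\rho/d^2$. The hypothesis on $N$ lets us assume $\log(1/\delta)\le d$. Under $\nu$, the variable $-\log\nu(x)$ is a sum of $d$ independent nonnegative terms, each of which exceeds any $a\ge0$ with probability at most $2e^{-a}$. By Bernstein's inequality, there is a set $G$ with $\nu(G^c)\le\delta$ on which $\log\nu$ varies by at most $C\sqrt{d\log(1/\delta)}$.

By the Cauchy–Schwarz inequality, $\sum_{G^c}\nu\|g\|\le\sqrt{\delta V}$. This bounds the expected norm of the contribution to $D$ from atoms outside $G$. Apart from at most $C\sqrt{d\log(1/\delta)}$ values of $j$, one of two cases holds.

- **$W\le\delta$ on $G$.** The contribution from $G$ has variance at most $\sum_G\nu W\|g\|^2\le\delta V$. Its mean is $-\sum_{G^c}\nu g$. Hence $\mathbb E\|D\|\le3\sqrt{\delta V}$, and $\Pr(\|D\|^2>\rho V)\le3/d$.
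- **$W\ge1/\delta$ on $G$.** Some atom lies in $G$ with probability at most $\sum_G\nu/W\le\delta$. Hence $\Pr(\|D\|^2>\rho V)\le\delta+1/d$.

Averaging over $j$ and summing over the heads gives $\Pr(F(y)\ne\tilde F(y))\le C\sqrt{\log(d/\rho)/d}$. Lemma A.2 with $h=d$ completes the proof. ∎

### A.3 Proof of Proposition 3.3

Draw independent distributions $q$ and $q'$ as in the proof of Theorem 3.1, with $\mu$ uniform and no training samples. Take $u=1$. Both have the same default network. Use it at inputs that are quiet for both. At any other input, choose an atom $X_\circ$ of either distribution with $\pi_\circ\ell(X_\circ)>1$, and let each head return $t(X_\circ)$.

At such an input, Jensen's inequality gives, for the distribution $q$,
$$Z\|F^*-F\|^2\le\sum_xq(x)\ell(x)\|t(x)-t(X_\circ)\|^2.$$
Bound the right side by its sum over all eligible atoms. The term of an atom paired with itself vanishes. The rest of $q$ is independent of that atom and has expectation at most $\mu=2q_0$.

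Write $\nu=q_0\ell$. By (4), the expected number of eligible atoms at a point $x'$ is at most $8\kappa\nu(x')$. The expectation of the sum is therefore at most
$$16\kappa\sum_{x,x'}\nu(x)\nu(x')\|t(x)-t(x')\|^2\le32\kappa V.$$
Adding the quiet inputs by Lemma A.1 gives $\mathbb E[L_k-L_k^*]\le40\kappa B_k$. Since the targets are fixed, (3) gives $L_k^*\ge B_k$. By symmetry, the network is $\rho$-accurate for both distributions except with probability $80r\kappa/\rho$, which is below $1/2$ for $\rho\ge C/d$.

The atoms of $q$ have expected $q'$-mass at most $2^{-d/4}$. So some outcome has a common $\rho$-accurate network and $\mathrm{TV}(q,q')\ge0.4$. The sampler has the same output law for both distributions, and its error is at least $0.2$ for one of them. ∎

### A.4 Smoothed Data

For uniform $\mu$, Theorems 3.1 and 3.2 remain true if the goal is to sample $q*\mathcal N(0,\sigma^2I)$ with $\sigma\le1/4$. In Lemma A.2, replace $U$ by the set of points whose rounding is within Hamming distance $0.03d$ of a hidden atom.

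A Hamming ball of this radius contains at most $2^{0.2d}$ points, so the default run lands in this set with probability at most $2^{-0.05d}$. Smoothing and rounding flip each bit with probability below $0.023$, so the smoothed distribution gives the set mass at least $0.48$ for large $d$. The rest of the argument is unchanged.

### A.5 Proof of Theorem 3.4

Any three distinct vertices of the cube are affinely independent. Hence the residuals of a uniform probe are uniform and three-wise independent. Geometric summation gives, for every $\tau>0$,
$$\sum_{j\ge0}\ \sum_{x:\,w_{j,x}>\tau}2^{-j}\le\frac2\tau,\qquad\sum_{j\ge0}\ \sum_{x:\,w_{j,x}\le\tau}2^{-j}w_{j,x}^2\le2\tau.\tag{5}$$
Indeed, the summands equal $q(x)/w_{j,x}$ and $q(x)w_{j,x}$, respectively.

**Lemma A.3.** *Take one uniform probe at each of finitely many levels, and let $z>0$. With probability at least $1-4/z$, all of them have $S\le1+z$.*

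*Proof.* By (5), some point with $w_{j,x}>z$ is hit with probability at most $2/z$. The remaining part of each $S$ has mean at most $1$. By pairwise independence and (5), the variances of these parts sum to at most $2z$. Chebyshev's inequality adds $2/z$. ∎

**Lemma A.4.** *(Sampling from approximate probes) For sufficiently small $\delta$, the sampler of Section 4.1 has error at most*
$$C\delta\log(1/\delta)+\Pr\big(\|\hat v-v\|>1\text{ for some probe}\big).$$

*Proof.* Give each probe an independent uniform variable $\zeta\in[0,1]$, and let the sampler accept when $\zeta<\chi(\|\hat v\|)$. Call a hit $(j,x)$ a *candidate* if $\zeta<\chi(w_{j,x})$. We compare the sampler with an ideal procedure that outputs the first candidate, breaking ties arbitrarily.

Put $\tau=\delta^{-4}$, and call a hit *large* if $w_{j,x}>\tau$. Every candidate is large. By pairwise independence and (5), the expected number of ordered pairs of distinct large hits in a round is at most
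$$4/\tau^2=4\delta/A.\tag{6}$$

*The ideal procedure.* The expected number of candidates equal to $x$ in a round is
$$\sum_{j=1}^m2^{-j}\chi(w_{j,x})=\frac{q(x)}{4A}\sum_{j=1}^m\Big(1-\Big|j+\log_2\frac{q(x)}{2A}\Big|\Big)_+ .$$
The last sum is at most $1$. It equals $1$ when $q(x)\ge\delta2^{-d}$, and such points carry mass at least $1-\delta$.

Let $p(x)$ be the probability that a round has a candidate and that its first candidate is $x$. By (6),
$$p(x)\le\frac{q(x)}{4A},\qquad\sum_xp(x)\ge\frac{1-17\delta}{4A}\ge\frac1{8A}.$$
So the normalization of $p$ is within $17\delta$ of $q$ in TV. All $R$ rounds are empty with probability at most $\delta$. The ideal procedure has error at most $18\delta$.

*Comparison.* In each round, exclude the following three events.

1. There are two large hits. By (6), this has probability at most $4\delta/A$.
2. At some level, the hits that are not large contribute a vector of norm greater than $\delta A$ to $v$. Their terms in (1) are centered and pairwise independent. By (5), the probability is at most $2\tau/(\delta A)^2=2\delta/A$.
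3. Some hit has $w_{j,x}>A/2$ and $|\zeta-\chi(w_{j,x})|\le2\delta$. By (5), this has probability at most $16\delta/A$.

Suppose that none of these occurs and that all estimates have error at most $1$. A probe without a large hit has $\|\hat v\|\le2\delta A$ and is rejected. A probe with a large hit $x$ of weight $w$ satisfies
$$\|\hat v-w\operatorname{sgn}(\xi_x)\Phi(x)\|\le2\delta A.$$
If $w\le A/2$, both procedures reject it. Otherwise $|\chi(\|\hat v\|)-\chi(w)|\le2\delta$, so they make the same decision. In this case $\hat v/\|\hat v\|$ is within $8\delta\le\gamma$ of $\pm\Phi(x)$, and decoding returns $x$.

The two outputs thus agree. The excluded events have total probability at most $22R\delta/A\le C\delta\log(1/\delta)$. ∎

*Proof of Theorem 3.4.* Put $z=R/\delta$ and $\eta=1/(12z^2s)$. By Lemma A.3, except with probability $4\delta$, every probe has $\|v\|\le S\le1+z$. On this event, (2) gives $F_0^*\ge1/(2z)$.

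If also $\|F-F^*\|\le\eta$ at a call, then $F_0\ge1/(4z)$, and
$$\|\hat v_i-v_i\|=\frac{\|s'(F_i-F_i^*)-(F_0-F_0^*)v_i\|}{F_0}\le4z(s+2z)\eta\le1.$$
It remains to ensure $\|F-F^*\|\le\eta$ at all $N$ calls. Since $N\le d\le Rm$, we have $s\le2Rm/N\le C_\delta d/N$.

The target is a unit vector, so its minimal loss and its conditional variances are at most $1$. Under uniform accuracy it suffices that $\rho\le\eta^2$, which follows from $\rho\le c_\varepsilon N^2/d^2$.

Under mean-square accuracy, each group has training probability $1/N$, and its probes have density at least $1/2$ with respect to the uniform law. So the expected squared errors at the $N$ calls sum to at most $2N\rho$. Some error exceeds $\eta$ with probability at most
$$2N\rho/\eta^2\le C_\delta\,\rho d^2/N.$$
This is at most $\delta$ when $\rho\le c_\varepsilon N/d^2$.

By Lemma A.4, the sampling error is at most $C\delta\log(1/\delta)$. Take $\delta$ to be a small constant multiple of $\varepsilon^2$. The numbers of probes and of output coordinates are then polynomial in $d/\varepsilon$, as is the cost of decoding. ∎

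### A.6 Proof of Theorem 5.1

**Lemma A.5.** *(Likelihood by bisection) For $\theta\in(0,1/2)$, there is a design with a scalar head such that the following holds for every $q$ and every $(c_\theta/d)$-accurate network. Given $x\sim q$, one can compute $\hat q\in(0,1]$ with $O_\theta(\log(2d))$ calls so that $|\hat q/q(x)-1|\le\theta$ with probability at least $1-\theta$.*

*Proof.* In this proof put $z=16/\theta$, $A=2(z+2)/\theta$ and $m=d+\lceil\log_2(8A/\theta)\rceil$. The input is a uniform level $j\in\{0,\dots,m\}$ and a probe of that level. With probability $1/2$ the probe is uniform and the target is $1$. Otherwise $x$ is planted and the target is $0$. Thus $F^*=1/(1+S)$.

Given $x$, consider independent planted probes at all levels, with values $S_0,\dots,S_m$. Fix a small $\eta=\eta(\theta)$. Each of the following fails with probability at most $\theta/4$.

- $q(x)\ge\theta2^{-d}/4$, which implies $w_{m,x}\ge2A$.
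- $0\le S_j-w_{j,x}\le1+z$ for all $j$. By three-wise independence, the residuals of the other points remain uniform and pairwise independent after planting, so the proof of Lemma A.3 applies.
- $|F-F^*|\le\eta$ at all these probes. The expected squared errors sum to at most $2(m+1)c_\theta/d$, and Markov's inequality applies for small $c_\theta$.

Assume all three, and put $\hat S_j=1/\max(F,\eta)-1$. For $\eta$ small enough, $|\hat S_j-S_j|\le1$ when $S_j\le4A$, and $\hat S_j\ge A$ otherwise. Since $S_0=1$ and $S_m\ge2A$, we have $\hat S_0<A\le\hat S_m$. Bisection finds, with $O(\log m)$ calls, a level $j$ with $\hat S_{j-1}<A\le\hat S_j$.

Then $w_{j-1,x}\le A+1$, so $S_j\le2A+3+z\le4A$. It follows that $|\hat S_j-w_{j,x}|\le z+2$ and $w_{j,x}\ge A-z-2$. Therefore $\hat q=\min(1,2^{-j}\hat S_j)$ has relative error at most $\theta$. If the endpoint inequalities needed for bisection fail, return $\hat q=1$. ∎

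*Proof of Theorem 5.1.* Let $1/\delta$ be a large integer, and put $\Lambda=\delta^{-2}$. The second input consists of $\delta^{-5}$ probes. They are uniform, except for one at a hidden uniform position $I$. There $x$ is planted with noise uniform on a centered interval of length $\delta^3\hat q$, where $\hat q$ comes from Lemma A.5. The target is $\Phi(x)$ in block $I$ and zero elsewhere.

*The ideal law.* First replace $\hat q$ by $q(x)$. Call a pair $(i,x)$ *active* if $q(x)>0$ and the residual of $x$ in probe $i$ has absolute value at most $\delta^3q(x)/2$. Let $K$ be the number of active pairs. The input has density $K/\Lambda$ with respect to the uniform law, and the posterior of $(I,x)$ is uniform on the active pairs.

Under uniform probes, $\mathbb EK=\Lambda$ and $\operatorname{Var}K\le\Lambda$, by pairwise independence. So the ideal input law is within $\delta$ of uniform in TV. Some probe has two active points with probability at most $\delta^{-5}\delta^6=\delta$.

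Hence, except with probability $C\delta$, we have $\Lambda/2\le K\le2\Lambda$, and each block of the ideal conditional mean is either zero or $\Phi(x)/K$ for its unique active point. Any estimate within $\gamma/(10\Lambda)$ of this mean then reveals all active pairs: keep the blocks of norm above $1/(4\Lambda)$, normalize them and decode.

The sampler calls the second network at uniform probes and projects the answer onto the unit ball. It decodes as above and outputs the point of a uniformly chosen recovered pair. When recovery succeeds, this is an exact sample from the ideal posterior.

*The actual law.* Two centered uniform distributions whose lengths have ratio within $1\pm\theta$ are within $\theta$ in TV. By Lemma A.5, the actual and ideal joint laws of input and target are therefore within $2\theta$ in TV.

Projection onto the unit ball does not increase the loss, and all losses are then at most $4$. If the second network is $\rho_2$-accurate for the actual law, its excess loss under the ideal law is thus at most $\rho_2+16\theta$.

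Apply Markov's inequality under the ideal law, and pass to uniform probes at a further cost $\delta$. The total error is at most
$$C\delta+\frac{100\Lambda^2}{\gamma^2}(\rho_2+16\theta).$$
Choose $\delta$ small in terms of $\varepsilon$, and then $\rho_2$ and $\theta$ small in terms of $\delta$. This makes the error at most $\varepsilon$, and we take $c_\varepsilon=\min(\rho_2,c_\theta)$. ∎
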